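# The Price of Observation Noise in Disentanglement via Mechanism Sparsity: A Trichotomy over Latent Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanism sparsity identifies latent factors from sparse temporal dependencies, sparse actions, or both, at any level of Gaussian observation noise. This work determines how far that guarantee can be turned into a finite-sample one. We measure sufficient variability by a margin $\varepsilon$ and classify the graphs covered by the identifiability theorem of Lachapelle et al. (2022) by minimax sample complexity, for Gaussian transitions and linear mixing. Without noise, every graph needs polynomially many samples in $1/\varepsilon$. With noise, exactly three rates occur: $\varepsilon^{-\Theta(1)}$, $\exp(\Theta(\log^2(1/\varepsilon)))$ and, for mechanisms with $r+1$ bounded derivatives, $\exp(\Theta(\varepsilon^{-2/r}))$. A simple graphical rule says which applies. Actions alone give the first rate and independent time series give the second. A single factor with two latent children forces the third, even if the learner knows the graph and chooses the actions.

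## 1 Introduction

Causal representation learning aims to recover high-level variables, and the mechanisms relating them, from low-level observations. Its guarantees are mostly about *identifiability*: the distribution of the data determines the latent factors. Such a guarantee does not say how much data is needed, and two routes to identifiability may differ enormously in this respect.

Lachapelle et al. (2022) showed that the sparsest model fitting the data is disentangled, provided the true mechanisms vary sufficiently and the true graph satisfies a graphical criterion. Their theorem treats time and actions alike, and it holds at every level of observation noise. An experiment in their appendix reveals an asymmetry: added noise damages time-sparsity but not action-sparsity. They name sample complexity and their approximate posterior as possible causes, and leave the question open.

The present paper proves that there is an information-theoretic asymmetry and measures it for every graph. The smallest example has two factors, each depending on its own past. Under noise, disentangling them takes a quasi-polynomial number of samples in the inverse variability margin. Now add one edge from the first factor to the second. The model remains identifiable, but the number of samples becomes exponential. If each factor were instead driven by its own observed action, polynomially many samples would suffice.

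**Contributions:**

1. A classification of graphs into three types, with lower and upper bounds on the log sample complexity that match up to constant factors (Thm. 4).
2. A construction, valid for any graph in which a factor has two latent children, of sufficiently variable mechanisms that noise makes almost indistinguishable from rotated ones. On the triangular graph, it holds every method to chance level (Thm. 5).
3. Matching results on how many Gaussian moments a Lipschitz mechanism can imitate, which explain the intermediate rate (Lemmas 9 & 10).

Sec. 2.1 describes the model and Sec. 2.2 defines sample complexity. Sec. 2.3 states the results, Sec. 2.4 explains them and Sec. 2.5 discusses their scope. Sec. 3 reviews earlier work. Proofs are in App. A.

## 2 The Sample Complexity of Disentanglement via Mechanism Sparsity

### 2.1 A latent causal model with noisy observations

There are $d\ge2$ latent factors and $d_a\ge0$ action coordinates, and we put $\bar d=d+d_a$. The data follow
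$$Z^1\sim\mathcal N(0,I),\qquad Z^{t+1}=\mu(Z^t,A^t)+\xi^t,\qquad X^t=QZ^t+\sigma N^t, \tag{1}$$
where $\xi^t,N^t$ are independent standard Gaussian vectors, $Q$ is an unknown orthogonal matrix and $\sigma\in[0,1]$. This is the unit-variance Gaussian case of the model of Lachapelle et al. (2022), with mixing function $z\mapsto Qz$. Linear identifiability is automatic here. What remains is the step that mechanism sparsity is meant to supply.

An *episode* is a triple $(X^1,A^1,X^2)$ with $A^1\sim\mathcal N(0,I)$ drawn independently.

The graph is $G=[G^z\ G^a]\in\{0,1\}^{d\times\bar d}$. A map *follows* $G$ if its $i$th output depends only on the inputs $j$ with $G_{ij}=1$. We write $\mathbf{Pa}^z_i,\mathbf{Pa}^a_i$ for the latent and action parents of factor $i$, and $\mathbf{Ch}^z_j,\mathbf{Ch}^a_\ell$ for the children of factor $j$ and action $\ell$. A factor with a self-loop is its own child. The space of matrices supported on $G$ is $\mathbb R_G$, and similarly for $G^z$. Norms of matrices and tensors are Frobenius norms.

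We call $G$ *admissible* if every factor has a parent and the *graphical criterion* holds: each singleton $\{i\}$ is an intersection of sets of the form $\mathbf{Pa}^z_j$, $\mathbf{Ch}^z_j$, $\mathbf{Ch}^a_\ell$.

### 2.2 Variability margin and sample complexity

Fix an integer $r\ge1$, and let $W=(Z,A)\sim\mathcal N(0,I_{\bar d})$.

**Definition 1 (Models with margin $\varepsilon$).** $\mathcal M(G,\varepsilon)$ is the set of pairs $(Q,\mu)$ such that $Q$ is orthogonal, $\mu\in C^{r+1}$ follows $G$, and the following hold.

1. **[Smoothness]** $|\mu_i(0)|\le1$, and all partial derivatives of $\mu_i$ of orders $1,\dots,r+1$ are bounded by $1$.
2. **[Time-variability]** $\mathbb E\langle B,D_z\mu(W)\rangle^2\ge\varepsilon^2\|B\|^2$ for all $B\in\mathbb R_{G^z}$.
3. **[Action-variability]** $\mathbb E\langle y,\partial_{a_\ell}\mu(W)\rangle^2\ge\varepsilon^2\|y\|^2$ for all $\ell$ and all $y$ supported on $\mathbf{Ch}^a_\ell$.

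The sufficient variability assumptions of Lachapelle et al. (2022) ask that the Jacobians span $\mathbb R_{G^z}$, and that the partial differences in $a_\ell$ span the vectors supported on $\mathbf{Ch}^a_\ell$. For a smooth $\mu$, they hold exactly when conditions 2 and 3 hold for some $\varepsilon>0$. Since every factor has a parent, these conditions also make $y^\top\mu$ nonconstant for all $y\ne0$, which is their assumption for linear identifiability. Thus, for admissible $G$, their theorem applies to every model in $\mathcal M(G,\varepsilon)$.

Let $\operatorname{dist}(Q,\hat Q)=\min_P\|\hat Q-QP\|$, the minimum being over signed permutation matrices. Then $\operatorname{dist}^2=2d(1-\mathrm{MCC})$, where MCC is the mean correlation coefficient between $Z^1$ and $\hat Q^\top QZ^1$. Fix an accuracy $\eta\in(0,1/2]$.

**Definition 2 (Sample complexity).** $n^*(G,\varepsilon,\sigma)$ is the least $n$ for which some estimator, given $n$ independent episodes, achieves $\operatorname{dist}(Q,\hat Q)\le\eta$ with probability at least $3/4$ under every model in $\mathcal M(G,\varepsilon)$. The estimator may know $G,\varepsilon,\sigma$ and $r$.

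### 2.3 A trichotomy over graphs

Call a factor *dynamic* if it has a latent parent, and *static* otherwise.

**Definition 3 (Types).** An admissible graph has **type III** if some factor has at least two latent children, or if two static factors have the same action parents. Otherwise it has **type II** if at least two factors are dynamic, and **type I** if at most one is.

**Theorem 4 (Sample complexity trichotomy).** *Let $G$ be admissible and let $\varepsilon\to0$.*

1. **[No noise]** *For every type, $\log n^*(G,\varepsilon,0)=\Theta(\log(1/\varepsilon))$.*
2. **[Fixed noise]** *For each fixed $\sigma\in(0,1]$,*
$$\log n^*(G,\varepsilon,\sigma)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{for type I},\\ \Theta(\log^2(1/\varepsilon))&\text{for type II},\\ \Theta(\varepsilon^{-2/r})&\text{for type III}.\end{cases}$$
3. **[Crossover]** *For type III, uniformly over $\sigma\in[0,1]$,*
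$$\log n^*(G,\varepsilon,\sigma)=\Theta\big(\log(1/\varepsilon)+\sigma^2\varepsilon^{-2/r}\big).$$

*Constants depend on $G,r,\eta$, and in part 2 also on $\sigma$. The lower bounds also hold for episodes of any prescribed lengths, with actions chosen adaptively from past observations, when $n$ counts transitions.*

**Time versus actions.** Every admissible graph with $G^z=0$ has type I. Graphs with $G^z=I$, as in temporal ICA, have type II. A graph with all self-loops and any further latent edge has type III. This includes the tree, robot and ball example of Lachapelle et al. (2022), and the triangular graph of their experiments.

**Actions do not repair type III.** If a factor has two latent children, the graph has type III whatever $G^a$ is. This is so even for $G^a=I$, which satisfies the graphical criterion unaided.

The failure can be total. Let $\mathrm{MCC}_0\le\sqrt{2\log(2d)/d}$ be the expected MCC of a uniformly random orthogonal guess.

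**Theorem 5 (Chance level).** *Suppose $G$ is admissible and some factor is a parent of all $d$ factors, as in the triangular graph. For each $\alpha>0$ there is $c>0$ such that the following holds for all small $\varepsilon$ and all $\sigma\in(0,1]$. Any estimator using at most $c\exp(c\sigma^2\varepsilon^{-2/r})$ transitions has $\mathbb E[\mathrm{MCC}]\le\mathrm{MCC}_0+\alpha$ under some model in $\mathcal M(G,\varepsilon)$.*

### 2.4 Why three rates occur

Variability of size $\varepsilon$ can be carried by a small periodic ripple of frequency about $\varepsilon^{-1/r}$. Noise hides the phase of a ripple in $z$, whereas actions are observed exactly. A ripple with hidden phase looks like extra transition noise. The question is whether the *distribution* of that extra noise reveals the latent axes.

If two factors share a latent parent, their ripples can be dependent. We arrange that their joint distribution looks exactly the same in several bases. The learner must then recover the phase, at exponential cost.

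If no latent parent is shared, the ripples are independent given the action, so any departure from Gaussianity exposes an axis. A mechanism with margin $\varepsilon$ can imitate $\Theta(\log(1/\varepsilon))$ Gaussian moments and no more. Each imitated moment costs the learner a power of $1/\varepsilon$, which gives the middle rate.

With at most one dynamic factor, the extra variance alone reveals its axis, and the actions separate the other factors.

### 2.5 Scope

**Other decoders.** The lower bounds compare data distributions. They therefore apply to every method, and to every class of decoders containing the orthogonal maps. We claim the upper bounds only for linear mixing.

For fixed $\sigma>0$, orthogonality is just a normalization. Suppose the mixing matrix is $\Sigma^{1/2}Q$ with $I\preceq\Sigma\preceq CI$. Estimate $\hat\Sigma\succeq I$ from $C'n$ further first frames, multiply the data by $\hat\Sigma^{-1/2}$, and add Gaussian noise of covariance $\sigma^2(I-\hat\Sigma^{-1})$. The resulting $n$ episodes are within expected Kullback–Leibler divergence $O(1/(C'\sigma^2))$ of model (1). Our estimators succeed with probability $9/10$, so they still apply when $C'$ is a large constant.

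**Strong dynamics.** When all self-loops are present, the hard mechanisms for types II and III can be taken to be $z/2$ plus a ripple. The difficulty does not come from weak dependence on the past.

**Worst case.** The results are minimax statements at fixed dimension. They do not determine the cause of the drop in performance on any particular dataset.

## 3 Related work

The mechanism sparsity theorem of Lachapelle et al. (2022) has been extended to partial disentanglement (Lachapelle and Lacoste-Julien, 2022), nonparametric transitions (Lachapelle et al., 2026) and state-dependent graphs (Baumgartner et al., 2026). These are population results. Where Lachapelle et al. allow noise, they remove it by exact deconvolution, as Khemakhem et al. (2020) do. We reuse their combinatorial argument in Step 3 of Prop. 12.

Lyu and Fu (2022) and Jiang (2026) give finite-sample analyses of nonlinear ICA with an observed auxiliary variable. In our setting the past latent state plays that role, and it is seen only through noise. Gaps between identifiability and estimation in linear ICA are studied by Sokol et al. (2014) for nearly Gaussian sources and by Xiao et al. (2026) for overcomplete mixing. We know of no earlier sample complexity lower bound for mechanism sparsity, nor of a classification by graph.

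That Gaussian error in a regressor hides oscillations is the source of the logarithmic rates of Fan and Truong (1993) for estimating a regression function. Our target is only the matrix $Q$, and type II shows that it can be much easier to estimate than the function. The use of cumulants to ignore Gaussian noise is standard in ICA (Arora et al., 2012).

Lower bounds built on Gaussian quadrature and moment matching appear in Diakonikolas et al. (2017) and Wu and Yang (2020), whose Hermite comparison of mixtures we use. Closest to Lemma 9 is the construction of Chen et al. (2022): a ReLU network with $O(m)$ units and weights $m^{O(m)}$ that approximately matches $m$ Gaussian moments. The sharp type II rate requires a smooth periodic function with derivatives $e^{O(m)}$, which we obtain by a different method.

## 4 Conclusion

Under observation noise, the mechanism sparsity theorem admits a guarantee polynomial in the inverse margin only on graphs of type I. For linear mixing, we found the order of the log sample complexity for every admissible graph. A polynomial guarantee for interacting factors must therefore assume more than a variability margin and finitely many bounded derivatives. One candidate is that the variability lives at low frequencies. Whether types I and II keep their rates under unknown nonlinear mixing remains open.

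## Appendix A. Theory

App. A.1 collects the lemmas. App. A.2 and A.3 prove the lower and upper bounds, and App. A.4 combines them.

### A.1 Technical lemmas and definitions

Throughout, $\varepsilon$ is small and $L=\log(1/\varepsilon)$. The positive constants $c,C$ depend on $G,r,\eta$ and may change between occurrences. We write $\mathbb T=\mathbb R/\mathbb Z$, $U$ for a uniform point of $\mathbb T^d$, $E_{ij}$ for a matrix unit, and TV for total variation distance.

Let $h_\alpha$ be the orthonormal Hermite polynomials. For $f=\sum f_\alpha h_\alpha$, under the standard Gaussian measure,
$$\mathbb E\|D^jf\|^2=\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-j+1)f_\alpha^2. \tag{2}$$
By Cauchy–Schwarz, this gives
$$(\mathbb E\|\nabla f\|^2)^2\le\operatorname{Var}(f)\,\big(\mathbb E\|\nabla f\|^2+\mathbb E\|D^2f\|^2\big). \tag{3}$$
By its Fourier series, a Gaussian variable of variance $v$ reduced modulo $1$ has a density $p$ with
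$$\|p-1\|_\infty\le2\sum_{k\ge1}e^{-2\pi^2k^2v}. \tag{4}$$

Our hard mechanisms have the form
$$\mu(z,a)=\rho z+\delta\,g(\gamma z,\gamma a), \tag{5}$$
where $g:\mathbb T^{\bar d}\to\mathbb R^d$ is smooth and follows $G$. We take $\rho=0$, or optionally $\rho=1/2$ if all self-loops are present. The *surrogate* process replaces $\gamma Z^t$ in (5) by a fresh copy of $U$ at each transition.

**Lemma 6 (Noise hides the phase).** *For $n$ transitions with adaptively chosen actions, the data from (5) and from its surrogate are within TV distance $n\theta$, where $\theta=2d\,e^{-6\sigma^2\gamma^2}$. The law of the surrogate data depends on $(Q,g)$ only through the laws of $Qg(U,v)$, $v\in\mathbb T^{d_a}$.*

*Proof.* We may assume $\sigma>0$ for the first claim. Switch the transitions to the surrogate one at a time. For the transition out of $Z^t$, condition on everything generated before $Z^t$. Then $Z^t$ is Gaussian with covariance $I$. The remaining data depend on it only through $X^t$, $V=\rho Z^t+\xi^t$ and the phase $\gamma Z^t\bmod1$.

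Given $(X^t,V)$, the vector $Z^t$ is Gaussian with covariance $(1+\rho^2+\sigma^{-2})^{-1}I\succeq(\sigma^2/3)I$. By (4), the conditional law of the phase is within TV distance
$$\min\Big\{1,\ d\sum_{k\ge1}e^{-6k^2\sigma^2\gamma^2}\Big\}\le\theta$$
of uniform. Summing over transitions proves the first claim.

In the surrogate, $Y^t=QZ^t$ satisfies $Y^{t+1}=\rho Y^t+\delta Qg(U^t,\gamma A^t)+Q\xi^t$. Both $Y^1$ and $Q\xi^t$ are standard Gaussian, which proves the second claim. ∎

**Lemma 7 (Ripples have a margin).** *Suppose the components of $g$ and their partial derivatives up to order $r+1$ are bounded by $M$, and $\int\langle B,Dg\rangle^2\ge\kappa^2\|B\|^2$ for all $B\in\mathbb R_G$. Then (5) defines a model in $\mathcal M(G,\varepsilon)$ whenever*
$$\gamma\ge1,\qquad\delta\le\frac1{2M\gamma^{r+1}},\qquad\varepsilon\le2^{-\bar d/2}\kappa\delta\gamma.$$
*In particular, provided this $\gamma$ is at least $1$, one may take*
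$$\gamma=\Big(\frac{\kappa}{2^{\bar d}M\varepsilon}\Big)^{1/r},\qquad\delta=\frac1{2M\gamma^{r+1}}. \tag{6}$$

*Proof.* Smoothness follows from the chain rule. By (4), $\gamma W\bmod1$ has density at least $2^{-\bar d}$. Since $Dg$ integrates to zero over the torus, the constant Jacobian of $\rho z$ can only increase the integral of the square. Hence
$$\mathbb E\langle B,D\mu(W)\rangle^2\ge2^{-\bar d}\delta^2\gamma^2\int\langle B,Dg\rangle^2\ge\varepsilon^2\|B\|^2\quad\text{for all }B\in\mathbb R_G.$$
This contains both variability conditions. ∎

If the Jacobians of $g$ span $\mathbb R_G$, then some $\kappa>0$ works, by continuity. The next lemma is the central construction. Each extra parent of a factor slides a bump along an arc. This changes the Jacobian but not the distribution of values.

**Lemma 8 (Sliding bumps).** *Let $p$ be a factor. Let $\mathcal Q$ be a nonempty finite set of orthogonal matrices, each fixing $e_k$ for all $k\notin\mathbf{Ch}^z_p$. There are smooth maps $g^Q:\mathbb T^{\bar d}\to\mathbb R^d$, $Q\in\mathcal Q$, such that*

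1. *each $g^Q$ follows $G$ and its Jacobians span $\mathbb R_G$;*
2. *for every $v$, the law of $Qg^Q(U,v)$ does not depend on $Q$.*

*Proof.* **Step 1: Construction.** Give each dynamic factor $k$ a latent parent $\pi(k)$, with $\pi(k)=p$ whenever $k\in\mathbf{Ch}^z_p$. Choose disjoint closed arcs $I_0$ and $I_{k,S}$, for $k\le d$ and $S\in\mathcal Q$, none containing $0$. Let $x_{k,S}$ be the center of $I_{k,S}$.

Choose nonzero smooth functions $\chi,b$ on $\mathbb T$, with $\chi$ supported in $I_0$. Take $\|\chi\|_\infty$ and the support of $b$ so small that $b(\cdot-x_{k,S}-s)$ is supported inside $I_{k,S}$ whenever $|s|\le\bar d\|\chi\|_\infty$.

Fix $S_0\in\mathcal Q$. For $w=(u,v)$, put
$$s_k(w)=\sum_{j\ne\pi(k):\,G_{kj}=1}\chi(w_j),\qquad g^{\rm st}(v)=\sum_{k\text{ static}}e_k\sum_{\ell\in\mathbf{Pa}^a_k}b(v_\ell-x_{k,S_0}),$$
$$g^Q(w)=g^{\rm st}(v)+\sum_{k\text{ dynamic}}\ \sum_{S\in\mathcal Q}Q^\top Se_k\ b\big(u_{\pi(k)}-x_{k,S}-\mathbf 1_{S=Q}\,s_k(w)\big).$$
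If $k\in\mathbf{Ch}^z_p$ and $S\ne Q$, the term $(k,S)$ is supported on the coordinates $\mathbf{Ch}^z_p$ and depends only on $u_p$. Every other term is a multiple of some $e_k$ and depends only on parents of $k$. So $g^Q$ follows $G$.

**Step 2: Span.** Pick $x,y$ with $b'(x)\ne0$ and $\chi'(y)\ne0$. Evaluate the Jacobian at the following points, where unspecified coordinates are $0$. Near each of them, only one bump is active.

- For static $k$ and $\ell\in\mathbf{Pa}^a_k$, take $v_\ell=x_{k,S_0}+x$. The Jacobian is $b'(x)E_{k,d+\ell}$.
- For dynamic $k$, take $u_{\pi(k)}=x_{k,Q}+x$. The Jacobian is $b'(x)E_{k,\pi(k)}$.
- For another parent $j$ of a dynamic $k$, take $w_j=y$ and $u_{\pi(k)}=x_{k,Q}+x+\chi(y)$. The Jacobian is $b'(x)(E_{k,\pi(k)}-\chi'(y)E_{kj})$.

These matrices span $\mathbb R_G$.

**Step 3: Law.** Fix $v$. Condition on the set $J=\{j:U_j\in I_0\}$ and on $(U_j)_{j\in J}$. This fixes every shift $s_k$, and the terms with $\pi(k)\in J$ vanish. The other $U_j$ are independent and uniform on $\mathbb T\setminus I_0$. Since $Qg^{\rm st}=g^{\rm st}$,
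$$Qg^Q(U,v)=g^{\rm st}(v)+\sum_{j\notin J}\Big[\sum_{k:\pi(k)=j}\sum_{S}Se_k\,b(U_j-x_{k,S}-\mathbf 1_{S=Q}s_k)\Big].$$
The brackets are independent. Within a bracket, the terms live on disjoint arcs, and translating a bump inside its arc does not change the bracket's law. We may therefore set all shifts to zero, after which the expression does not involve $Q$. ∎

The next two lemmas bound, from both sides, how well a mechanism can imitate a Gaussian.

**Lemma 9 (A periodic function with Gaussian moments).** *There is $C_0=C_0(r)>1$ such that, for each $m\ge2$, some smooth $\psi:\mathbb T\to[-2\sqrt m,2\sqrt m]$ has the following properties.*

1. *$\psi$ and its first $r+1$ derivatives are bounded by $C_0^m$.*
2. *$\psi(U_1)$ has the same first $m$ moments as $\mathcal N(0,1)$.*
3. *For $0<\delta\le1/8$ and an independent $\xi\sim\mathcal N(0,1)$, the law of $\xi+\delta\psi(U_1)$ is within TV distance $(4\delta)^m$ of $\mathcal N(0,1+\delta^2)$.*

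*Proof.* **Step 1: A Toeplitz matrix.** Put $\Lambda=2\sqrt m$ and let $N\sim\mathcal N(0,1)$. Gauss–Hermite quadrature with $m+1$ nodes gives a random variable $N_m$ with the same moments as $N$ up to order $2m+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt m$. Hence $|N_m|\le\Lambda$.

Let $\Phi$ be a symmetric random angle with $\Lambda\cos\Phi=N_m$. Put $c_k=\mathbb E\,e^{ik\Phi}$ and $T=(c_{j-k})_{0\le j,k\le m}$. We claim that $T\succeq9^{-m}I$.

For a real unit vector $y$, write $|\sum_jy_je^{ij\phi}|^2=P(\Lambda\cos\phi)$. The polynomial $P$ has degree at most $m$. It is nonnegative on $[-\Lambda,\Lambda]$, and its maximum $P_*$ there is at least $1$. Thus
$$y^\top Ty=\mathbb EP(N_m)\ge\mathbb EP(N_m)^2/P_*=\mathbb EP(N)^2/P_*.$$
Mehler's formula gives, for $|x|\le\Lambda$,
$$\sum_{k\le m}h_k(x)^2\le2^m\sum_{k\ge0}2^{-k}h_k(x)^2=2^m\tfrac2{\sqrt3}e^{x^2/3}\le9^m.$$
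By Cauchy–Schwarz, $P_*^2\le9^m\,\mathbb EP(N)^2$, and the claim follows.

**Step 2: Smoothing.** Let $\zeta=9^{-m}/(4m^2)$. The matrix $(c_{j-k}e^{\zeta|j-k|})$ is within $2m^2\zeta$ of $T$ in operator norm, so it is positive definite.

The Carathéodory–Toeplitz theorem states that a positive semidefinite Toeplitz matrix with unit diagonal consists of Fourier coefficients of a probability measure on the circle (Grenander and Szegő, 1958). Convolve this measure with the Poisson kernel whose coefficients are $e^{-\zeta|k|}$. We obtain a smooth density $\varphi$, relative to $d\phi/2\pi$, with Fourier coefficients $c_k$ for $|k|\le m$. It satisfies
$$\varphi\ge\frac{1-e^{-\zeta}}{1+e^{-\zeta}}\ge\frac\zeta4,\qquad|\varphi^{(j)}|\le\sum_{k\in\mathbb Z}|k|^je^{-\zeta|k|}\le C\zeta^{-j-1}\quad(j\le r).$$

Let $\Theta$ be the inverse of $\phi\mapsto\frac1{2\pi}\int_0^\phi\varphi$, and set $\psi=\Lambda\cos\Theta$. This function has period $1$. The angle $\Theta(U_1)$ has density $\varphi$, and $\cos^k$ is a trigonometric polynomial of degree $k$, so property 2 holds. Differentiating $\Theta'=2\pi/\varphi(\Theta)$ at most $r$ times gives property 1.

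**Step 3: Total variation.** For $V=\psi(U_1)$ or $V=N$, the density of $\xi+\delta V$ relative to $\mathcal N(0,1)$ is $\sum_k\delta^k\,\mathbb E[V^k]\,h_k/\sqrt{k!}$. For $k>m$, both choices satisfy $(\mathbb EV^k)^2/k!\le16^k$, using $k!\ge(k/e)^k$. Bounding the $L^1$ norm by the $L^2$ norm,
$$4\,\mathrm{TV}^2\le\sum_{k>m}4(4\delta)^{2k}\le4(4\delta)^{2m}.\qquad∎$$

**Lemma 10 (A Lipschitz nonlinearity has a visible cumulant).** *Let $Z\sim\mathcal N(0,I_p)$ with $1\le p\le d$. Let $f:\mathbb R^p\to\mathbb R$ be $C^1$ with partial derivatives bounded by $1$, at $L^2$ distance $\tau>0$ from the affine functions. Put $\lambda=\log(2+1/\tau)$. Then some joint cumulant of $(Z,f(Z))$, of order between $3$ and $C\lambda$, has modulus at least $e^{-C\lambda^2}$.*

*Proof.* Let $Y(z)=(f(z)-\mathbb Ef-\langle\mathbb E\nabla f,z\rangle)/\tau$. Then $(Z,Y(Z))$ is centered with identity covariance, and $Y$ is $(2\sqrt d/\tau)$-Lipschitz. Also $\tau\le\sqrt d$ by (2).

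Take $j=\lceil C\lambda\rceil$ with $C$ large, $s=48j$ and $m=2s+2$. Suppose every joint cumulant of $(Z,Y)$ of order $3,\dots,m$ has modulus at most $m^{-m}/10$. A moment of order at most $m$ is a sum of at most $m^m$ products of cumulants. It is therefore within $1/10$ of the corresponding standard Gaussian moment. In particular,
$$\mathbb E\Big[Y^{2s}\Big(1-\frac{\|Z\|^2}{4p}\Big)\Big]\ge\frac34(2s-1)!!-\frac18\ge s!.$$
So some $z_0$ with $\|z_0\|\le2\sqrt p$ has $|Y(z_0)|\ge\sqrt{s/e}\ge4\sqrt j$.

On the ball of radius $\tau/(2\sqrt d)$ around $z_0$, we have $|Y|\ge3\sqrt j$. This ball has probability at least $c\tau^p$. Hence
$$c\tau^p(9j)^j\le\mathbb EY^{2j}\le(2j-1)!!+\tfrac1{10}\le2j^j,$$
which contradicts the choice of $j$.

Thus some cumulant of $(Z,Y)$ of order $3,\dots,m$ exceeds $m^{-m}/10$ in modulus. By multilinearity, some cumulant of $(Z,f(Z))$ of the same order has modulus at least $m^{-m}(\tau/(d+1))^m/10\ge e^{-C\lambda^2}$. ∎

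### A.2 Proof of the lower bounds

**Proposition 11.** *Suppose an estimator meets the requirement of Def. 2 using $n$ transitions, possibly with adaptive actions. Then*

1. *$n\ge c/\varepsilon$, for every type and every $\sigma\in[0,1]$;*
2. *$n\ge c\exp(c\sigma^2\varepsilon^{-2/r})$, for type III and every $\sigma\in[0,1]$;*
3. *$n\ge\exp(cL^2)$, for type II, fixed $\sigma>0$ and $\varepsilon$ small enough.*

*Proof.* Let $Q_0$ be a rotation by $45^\circ$ in a coordinate plane. Then $\operatorname{dist}(I,Q_0)^2=4-2\sqrt2>(2\eta)^2$, so no output is accurate for both $I$ and $Q_0$. Any two models in $\mathcal M(G,\varepsilon)$ with these mixing matrices must therefore produce data at TV distance at least $1/2$.

**Statement 1.** Take $g$ from Lemma 8 with $\mathcal Q=\{I\}$. Set $\rho=0$, $\gamma=1$ and $\delta=2^{\bar d/2}\varepsilon/\kappa$, as Lemma 7 allows. Each transition kernel is within TV distance $C\varepsilon$ of the kernel with $\mu=0$. When $\mu=0$, the law of the data does not depend on $Q$. Hence $Cn\varepsilon\ge1/2$.

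**Statement 2.** If a factor $p$ has two latent children, let $Q_0$ rotate their plane, and take $g^I,g^{Q_0}$ from Lemma 8.

Otherwise, two static factors have the same parents, and we let $Q_0$ rotate their plane. Take $g^I$ from Lemma 8 with $\mathcal Q=\{I\}$, and set $g^{Q_0}=Q_0^\top g^I$. The two rows of $G$ are equal, so $g^{Q_0}$ follows $G$ and its Jacobians span $\mathbb R_G$.

In both cases $Qg^Q(U,v)$ has the same law for $Q=I$ and $Q=Q_0$. Use (6) with constants $M,\kappa$ valid for both maps, so that $\gamma=c\varepsilon^{-1/r}$. By Lemma 6 the two surrogates have the same data law, and therefore $2n\theta\ge1/2$.

**Statement 3.** Let $m=\lfloor L/(2\log C_0)\rfloor$ and take $\psi$ from Lemma 9. With $\pi,s_k,g^{\rm st}$ as in Lemma 8, put
$$g(w)=g^{\rm st}(v)+\sum_{k\text{ dynamic}}e_k\,\psi(\vartheta_k),\qquad\vartheta_k=u_{\pi(k)}+s_k(w).$$
No factor has two latent children. The coordinates $u_{\pi(k)}$ are therefore distinct and occur in none of the shifts. Under the uniform measure, given all other coordinates, the $\vartheta_k$ are independent and uniform.

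Since $\psi',\chi',b'$ have mean zero and the bumps have disjoint supports, all cross terms vanish in the following integral. For $B\in\mathbb R_G$,
$$\int\langle B,Dg\rangle^2=\|\psi'\|_2^2\sum_{k\text{ dynamic}}\Big(B_{k,\pi(k)}^2+\|\chi'\|_2^2\sum_{j\ne\pi(k)}B_{kj}^2\Big)+\|b'\|_2^2\sum_{k\text{ static}}\sum_jB_{kj}^2.$$
Wirtinger's inequality gives $\|\psi'\|_2\ge2\pi$. So Lemma 7 applies with $\kappa$ independent of $m$ and with $M=\varepsilon^{-1/2}$. The choice (6) gives $\gamma=c\varepsilon^{-1/(2r)}$ and, for small $\varepsilon$, $4\delta\le\varepsilon$.

Use this mechanism with $Q=I$ and with $Q=Q_0$, where $Q_0$ rotates two dynamic factors. In each surrogate, replace every $\psi(\vartheta_k)$ by an independent standard Gaussian. By Lemma 9 this costs at most $nd\varepsilon^m$ in TV distance. The two data laws then coincide, by rotation invariance. Hence $2n(\theta+d\varepsilon^m)\ge1/2$. Both $\varepsilon^m$ and $\theta=2d\exp(-c\sigma^2\varepsilon^{-1/r})$ are at most $e^{-cL^2}$ for small $\varepsilon$. ∎

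### A.3 Proof of the upper bounds

Write $R=\hat Q^\top Q$, and let $q_i,\hat q_i$ be the columns of $Q,\hat Q$. Both estimators below succeed with probability at least $9/10$.

**Proposition 12 (All graphs).** *For every admissible $G$ and all $\sigma\in[0,1]$, $\log n^*\le C(L+\sigma^2\varepsilon^{-2/r})$.*

*Proof.* **Step 1: Estimating the Jacobian.** Let $F(y,a)=Q\mu(Q^\top y,a)=\sum F_\alpha h_\alpha$ and $\bar X=X^1/\sqrt{1+\sigma^2}$. If $\alpha_z$ denotes the latent part of $\alpha$, then
$$\mathbb E[X^2h_\alpha(\bar X,A^1)]=(1+\sigma^2)^{-|\alpha_z|/2}F_\alpha.$$
Estimate $F_\alpha$ for $|\alpha|\le m$ by the corresponding rescaled empirical mean, and call the resulting polynomial $\tilde F$.

We have $\mathbb E[\|X^2\|^2\mid\bar X,A^1]\le C(1+\|\bar X\|^2+\|A^1\|^2)$, and $\mathbb E[N^2h_k(N)^2]=2k+1$ for $N\sim\mathcal N(0,1)$. So each averaged variable has second moment at most $Cm$. Apply (2) with $j=1$ to the error, and with $j=r+1$ to control the omitted terms. For $m\ge2r$,
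$$\mathbb E\|D\tilde F-DF\|_{L^2}^2\le Cm^{\bar d+2}e^{\sigma^2m}/n+Cm^{-r}.$$
Given any constant $c_1>0$, take $m=\lceil C\varepsilon^{-2/r}\rceil$ and $n=\lceil Cm^{\bar d+2}e^{\sigma^2m}/\varepsilon^2\rceil$ with large constants. Then $\|D\tilde F-DF\|_{L^2}\le c_1\varepsilon$ with probability at least $9/10$.

**Step 2: Fitting the graph.** For orthogonal $P$, let $\mathcal E(P,F)$ be the $L^2$ norm of the entries of $P^\top[D_yF\,P,\ D_aF]$ outside $G$. Let $\hat Q$ minimize $\mathcal E(\cdot,\tilde F)$. Since $\mathcal E(Q,F)=0$, we get $\mathcal E(\hat Q,F)\le2c_1\varepsilon$.

At $P=\hat Q$, the matrix in question is $[R\,D_z\mu\,R^\top,\ R\,D_a\mu]$. Applying the variability conditions to each entry outside $G$ yields
$$\Psi(R):=\sum_{G^z_{kl}=0}\ \sum_{G^z_{ij}=1}R_{ki}^2R_{lj}^2+\sum_\ell\sum_{k\notin\mathbf{Ch}^a_\ell}\ \sum_{i\in\mathbf{Ch}^a_\ell}R_{ki}^2\le4c_1^2.$$

**Step 3: The zeros of $\Psi$.** This step is the argument of Lachapelle et al. (2022). Suppose $R$ is orthogonal and $\Psi(R)=0$. Choose a permutation $\pi$ with $R_{\pi(i),i}\ne0$ for all $i$. It maps edges of $G$ to edges, keeping actions fixed. By counting, it also maps non-edges to non-edges.

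Suppose $R_{\pi(i'),i}\ne0$. Then $G^z_{ij}=1$ implies $G^z_{\pi(i'),\pi(j)}=1$, and hence $G^z_{i'j}=1$. In the same way, $G^z_{ji}=1$ implies $G^z_{ji'}=1$, and $G^a_{i\ell}=1$ implies $G^a_{i'\ell}=1$. So every set in the graphical criterion that contains $i$ contains $i'$, which forces $i'=i$.

Thus $\Psi$ vanishes only at signed permutations. By compactness of the orthogonal group, a small enough $c_1$ ensures $\operatorname{dist}(Q,\hat Q)\le\eta$. ∎

**Proposition 13 (Types I and II).** *For all $\sigma\in[0,1]$, $\log n^*\le CL$ for type I, and $\log n^*\le CL^2$ for type II.*

*Proof.* Let $\mathcal B=[-4\sqrt L,4\sqrt L]^{d_a}$, which is a single point if $d_a=0$. Then $\mathbb P(A\notin\mathcal B)\le\varepsilon^7$. Let $\mathcal K_s(a)$ be the cumulant tensor of order $s$ of $(X^1,X^2)$ given $A^1=a$. With a large constant $C_1$ fixed in Step 4, set
$$(m,\Delta)=\begin{cases}(2,\ \varepsilon^8)&\text{for type I},\\(\lceil C_1L\rceil,\ \varepsilon^8e^{-C_1L^2})&\text{for type II}.\end{cases}$$

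**Step 1: The estimator.** On $\mathcal B$, a conditional moment of order $s\le2m$ is bounded by $(CmL)^s$, and so is its Lipschitz constant in $a$. Partition $\mathcal B$ into cubes of side between $\zeta/2$ and $\zeta$. Each has probability at least $(c\zeta\varepsilon^8)^{d_a}$.

Average within each cube. By Chebyshev's inequality and a union bound, this estimates all moments of order at most $m$ within $(mL)^{Cm}\zeta$, uniformly on $\mathcal B$, with probability $9/10$. The number of episodes needed is polynomial in $(mL)^m$, $1/\zeta$ and $1/\varepsilon$.

A cumulant is a sum of at most $m^m$ products of moments, each of total order at most $m$ and with coefficient at most $m!$. Passing to cumulant tensors thus multiplies the error by at most $(mL)^{Cm}$. Taking $\zeta=\Delta(mL)^{-Cm}$, we estimate every $\mathcal K_s(a)$ with $s\le m$ and $a\in\mathcal B$ within $\Delta/3$, using
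$$\log n\le C\big(L+\log(1/\Delta)+m\log(mL)\big).$$
This is the claimed bound.

Output $\hat Q$ from any $(\hat Q,\hat\mu)\in\mathcal M(G,\varepsilon)$ whose cumulants $\hat{\mathcal K}_s$ are within $2\Delta/3$ of the estimates. Searching a fixed countable dense subset makes the choice measurable. On the event above,
$$\|\mathcal K_s(a)-\hat{\mathcal K}_s(a)\|\le\Delta\qquad(s\le m,\ a\in\mathcal B). \tag{7}$$

It remains to show that (7) implies $\operatorname{dist}(Q,\hat Q)\le\eta$ for small $\varepsilon$. Consider any sequence of pairs of models satisfying (7), with $\varepsilon\to0$ and $R\to R^*$. By compactness, it suffices to show that $R^*$ is a signed permutation.

**Step 2: Static and dynamic factors do not mix.** Let $i$ be dynamic, with latent parent $j$. Time-variability gives $\mathbb E(\partial_{z_j}\mu_i)^2\ge\varepsilon^2$. So some $a\in\mathcal B$ has $\mathbb E(\partial_{z_j}\mu_i(Z,a))^2\ge\varepsilon^2/2$. By (3), $\operatorname{Var}\mu_i(Z,a)\ge c\varepsilon^4$.

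Let $k$ be static. Given $a$, the variance of $\hat q_k^\top X^2$ is $1+\sigma^2$ in the fitted model. In the true model it is
$$1+\sigma^2+\sum_{i'}R_{ki'}^2\operatorname{Var}\mu_{i'}(Z,a),$$
because the sets $\mathbf{Pa}^z_{i'}$ are disjoint. By (7),
$$|R_{ki}|\le C\varepsilon^2\qquad(k\text{ static},\ i\text{ dynamic}). \tag{8}$$
So $R^*$ is block triangular. Being orthogonal, it is block diagonal.

**Step 3: The static block.** Let $k$ be static and $\ell\notin\mathbf{Pa}^a_k$. On $\mathcal B$, the function $a\mapsto\sum_iR_{ki}\mathbb E\mu_i(Z,a)$ is within $\Delta$ of $\hat\mu_k$, which does not depend on $a_\ell$. Its second derivatives are bounded. A difference quotient with step $\pm\sqrt\Delta$ therefore bounds its derivative in $a_\ell$ by $C\sqrt\Delta$ on $\mathcal B$.

Removing the dynamic terms by (8), and using $\mathbb P(A\notin\mathcal B)\le\varepsilon^7$, we get
$$\mathbb E\Big(\sum_{i\text{ static}}R_{ki}\,\partial_{a_\ell}\mu_i(W)\Big)^2\le C\varepsilon^4.$$
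Action-variability now gives $R_{ki}^2\le C\varepsilon^2$ for every static $i\in\mathbf{Ch}^a_\ell$.

Hence, for distinct static factors, $R^*_{ki}\ne0$ implies $\mathbf{Pa}^a_i\subseteq\mathbf{Pa}^a_k$. The inclusion is strict because $G$ is not of type III. Ordering the static factors by their number of parents makes the static block triangular. It is orthogonal, hence diagonal.

This finishes type I, where the dynamic block has size at most one.

**Step 4: Curved dynamic factors.** Let $\bar J(a)=\mathbb E\,D_z\mu(Z,a)$, with rows $\bar J_i(a)$. Call a dynamic factor $i$ *curved* if $\mathbb E\|\nabla_z\mu_i(W)-\bar J_i(A)\|^2\ge\varepsilon^4$, and *flat* otherwise. Pass to a subsequence on which this classification is constant.

Let $i$ be curved. For some $a\in\mathcal B$, the same expectation given $A=a$ is at least $\varepsilon^4/2$. Apply (3) to $\mu_i(\cdot,a)$ minus its affine projection. It shows that $\mu_i(\cdot,a)$ is at distance at least $c\varepsilon^4$ from the affine functions.

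For $C_1$ large, Lemma 10 gives a cumulant of $(Z_{\mathbf{Pa}^z_i},\mu_i(Z,a))$ of order $3\le s\le m$ and modulus at least $e^{-C_1L^2}$. It involves $\mu_i$, since $Z$ is Gaussian. Adding independent Gaussian noise does not change it. So, suppressing $a$,
$$|\mathcal K_s((0,q_i),y_2,\dots,y_s)|\ge e^{-C_1L^2}$$
for some vectors $y_2,\dots,y_s$ in the *group* of $i$, defined as $\{(0,q_i)\}\cup\{(q_j,0):j\in\mathbf{Pa}^z_i\}$.

The groups of all factors, together with singletons for the remaining vectors $(q_j,0)$, partition an orthonormal basis of $\mathbb R^{2d}$. Given $a$, the corresponding groups of coordinates of $(X^1,X^2)$ are mutually independent. Hence $\mathcal K_s$ vanishes whenever two of its arguments are basis vectors from different groups. The same holds for $\hat{\mathcal K}_s$ and the fitted basis.

Expanding $y_2$ in the fitted basis gives a fitted basis vector $\hat y$ with
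$$|\mathcal K_s((0,q_i),\hat y,y_3,\dots,y_s)|\ge e^{-C_1L^2}/\sqrt{2d}.$$
Since $y_3$ is in the group of $i$, for every $k$ we have
$$\mathcal K_s((0,\hat q_k),\hat y,y_3,\dots,y_s)=R_{ki}\,\mathcal K_s((0,q_i),\hat y,y_3,\dots,y_s).$$
If $\mathcal K_s$ is replaced by $\hat{\mathcal K}_s$, the left side vanishes for all but at most one $k$, because $\hat y$ lies in only one fitted group. By (7), $|R_{ki}|\le C\varepsilon^8$ for all $k$ except one, which we call $k(i)$. Along a further subsequence, $k(i)$ is constant. Then column $i$ and row $k(i)$ of $R^*$ each have a single nonzero entry.

**Step 5: Flat dynamic factors.** Gaussian integration by parts gives $\operatorname{Cov}(X^2,X^1\mid a)=Q\bar J(a)Q^\top$. By (7),
$$|(R\bar J(a)R^\top)_{kl}|\le\Delta\qquad(G^z_{kl}=0,\ a\in\mathcal B).$$
Fix such a pair $(k,l)$, where $k$ is not $k(i)$ for any curved $i$. Put $B_{ij}=R_{ki}R_{lj}G^z_{ij}$ for flat $i$, and $B_{ij}=0$ otherwise.

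The static rows of $\bar J$ are zero, and by Step 4 the curved rows contribute $O(\varepsilon^8)$ to the entry above. So $\mathbb E\langle B,\bar J(A)\rangle^2\le C\varepsilon^7$. Flatness gives $\mathbb E\langle B,D_z\mu(W)-\bar J(A)\rangle^2\le d\varepsilon^4$. Time-variability then yields $\|B\|^2\le C\varepsilon^2$. In the limit,
$$R^*_{ki}R^*_{lj}=0\qquad(i\text{ flat},\ j\in\mathbf{Pa}^z_i). \tag{9}$$

Now fix a flat $i$, a latent parent $j$ of $i$, and an index $l$ with $R^*_{lj}\ne0$. Suppose $R^*_{ki}\ne0$. Then $k$ is not one of the rows found in Step 4, so (9) forces $G^z_{kl}=1$. Factor $l$ has at most one child, so there is only one such $k$.

Every column of $R^*$ therefore has exactly one nonzero entry, and $R^*$ is a signed permutation. ∎

### A.4 Proof of the main theorems

**Proof of Thm. 4.** Part 1 follows from Statement 1 of Prop. 11 and from Prop. 12 at $\sigma=0$.

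For part 3, averaging the logarithms of Statements 1 and 2 of Prop. 11 gives $\log n^*\ge c(L+\sigma^2\varepsilon^{-2/r})$ for small $\varepsilon$, uniformly in $\sigma$. Prop. 12 matches this bound.

In part 2, type III is a case of part 3. Types I and II follow from Statements 1 and 3 of Prop. 11, together with Prop. 13. ∎

**Proof of Thm. 5.** Let $\mathcal Q$ be a finite $(\alpha/2)$-net of the orthogonal group. Put a prior on $\mathcal Q$ by rounding a uniformly random orthogonal matrix to the nearest point of the net. The MCC is $1$-Lipschitz in $Q$. So any guess independent of $Q$ has mean MCC at most $\mathrm{MCC}_0+\alpha/2$ under this prior.

Apply Lemma 8 to $\mathcal Q$, with $p$ the common parent of all factors. Use (6) with constants $M,\kappa$ valid for all the maps $g^Q$. These constants depend on $\alpha$ but not on $\varepsilon$ or $\sigma$. By Lemma 6, the data law of every resulting model is within $n\theta$ of a single law that does not depend on $Q$.

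For a small enough $c>0$, the bound $n\le c\exp(c\sigma^2\varepsilon^{-2/r})$ gives $n\theta\le\alpha/2$. Since the MCC lies in $[0,1]$, the estimator's mean MCC under the prior is at most $\mathrm{MCC}_0+\alpha$. At least one of the models therefore satisfies the claim. ∎
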